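# Graphex Mean Field Games on Finite Networks: A Coupling Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graphex mean field games (GXMFGs) describe agents on a sparse network with a well connected core and a low degree periphery. Fabian, Cui and Koeppl (2024) support the model by four approximation theorems: mean field convergence and approximate optimality, each in the core and in the periphery. We derive all four from one short coupling lemma, without computing any neighborhood distribution. The printed statements need corrections, which we justify by counterexamples. In particular, the error from cutting off the core need not vanish. We identify this error, up to constants, with an exit probability of a random walk. It vanishes for all separable graphexes, which include those used in the original work.

## 1 Introduction

Games with many agents appear in models of epidemics, markets and social networks, and can rarely be solved directly. Mean field games (Huang et al., 2006; Lasry & Lions, 2007) replace the population by a distribution, the mean field (MF). For agents on a dense network, graphons lead to similar limits and to approximate equilibria (Cui & Koeppl, 2022; Lacker & Soret, 2022; Amini et al., 2026). For bounded average degree one can use local weak limits (Fabian et al., 2025).

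Graphexes (Veitch & Roy, 2015; Caron & Fox, 2017; Borgs et al., 2018) lie between these regimes, since they produce hubs together with many vertices of finite degree. The corresponding games were introduced by Fabian et al. (2024), cited below as FCK. Their proofs compare finite and limiting forward equations term by term. For the periphery, this takes a combinatorial recursion for neighborhood distributions and repeated perturbations of that recursion. Optimality then takes two further inductions. We know of no other proof.

We instead run the finite and the limiting agents with the same noise. A single induction controls every well behaved core agent. A periphery agent only sees $k$ such agents, so it needs no induction of its own. The tools are classical. The coupling is that of Sznitman (1991), used for graphons by Bayraktar et al. (2023). Our Lemma 1 is closest to the vertexwise bound of Keliger & Horváth (2022, Theorem 2), which is small when all degrees are large. Our moment computations follow the method of Veitch & Roy (2015) and Caron et al. (2023). The picture of a periphery agent with independent core neighbors is due to FCK.

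None of the four theorems is true exactly as printed, so we prove corrected statements. Remark 1 lists every change. Our contributions are:

1. We prove the four approximation theorems from one coupling lemma.
2. We make the cutoff error explicit and show that it must vanish for the approximation to hold in general.
3. We give examples which explain each correction.

## 2 The Graphex Setting

A graphex is a symmetric, integrable function $W:\mathbb R_+^2\to[0,1]$. Its marginal is $\xi(\alpha)=\int W(\alpha,\beta)\,d\beta$. To sample $G_\nu=(V_\nu,E_\nu)$, take latent parameters $\vartheta_i$ from a Poisson process of rate $\nu$ on $\mathbb R_+$. Join distinct points independently with probability $W(\vartheta_i,\vartheta_j)$ and delete isolated points.

Write $d_i$ for the degree of $i$, $j\sim i$ for adjacency, and $V_{\nu,k}$ for the vertices of degree $k$. Number the vertices $1,2,\dots$ and put
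$$n=\sqrt{2|E_\nu|},\qquad I_i=\big(\tfrac{i-1}n,\tfrac in\big],\qquad \widehat W_\nu=\sum_i\sum_{j\sim i}\mathbf 1_{I_i\times I_j}.$$
Almost surely $n\to\infty$ as $\nu\to\infty$. Both of our numbered assumptions are taken from FCK.

**Assumption 1.**

a) $\|W-\widehat W_\nu\|_\square=\sup_{U,V}\big|\int_{U\times V}(W-\widehat W_\nu)\big|\to0$.

b) $\xi$ is non-increasing, and its generalized inverse satisfies $\xi^{-1}(y)\sim\ell(1/y)y^{-\sigma}$ as $y\to0$. Here $\sigma\in[0,1]$ and $\ell$ is slowly varying.

c) $\int W(\alpha,z)W(\beta,z)\,dz\le C_0\,\xi(\alpha)^a\xi(\beta)^a$ for all large $\alpha,\beta$. Here $a>\max\{\frac12,\sigma\}$ if $\sigma<1$, and $a=1$ if $\sigma=1$.

Part a) forces $\int W=1$. Fix a cutoff $\alpha^*$ and let
$$K(\alpha,d\beta)=\frac{W(\alpha,\beta)\,d\beta}{\xi(\alpha)},\qquad K\varphi(\alpha)=\int\varphi(\beta)\,K(\alpha,d\beta).$$
Let $K^*(\alpha,\cdot)$ be $K(\alpha,\cdot)$ conditioned on $[0,\alpha^*]$. The model of FCK divides by the same quantities, and like them we take these to be positive.

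Finally, for a given $k\ge1$, let $\mathbb P_\alpha$ be the law of the graph with an added point $o$ at $\alpha$, conditioned on $d_o=k$.

## 3 Graphex Mean Field Games

The state space $\mathcal X$ and action space $\mathcal U$ are finite, and time runs over $\mathcal T=\{0,\dots,T-1\}$. Policies belong to $\Pi=\mathcal P(\mathcal U)^{\mathcal T\times\mathcal X}$, and $\|\cdot\|$ is the $\ell^1$ norm. The theorems are proved in the appendix.

### 3.1 The Finite Game

An agent with policy $\pi$ is *driven by* a sequence $\gamma=(\gamma_t)$ in $\mathcal P(\mathcal X)$ if
$$X_0\sim\mu_0,\qquad U_t\sim\pi_t(\cdot\mid X_t),\qquad X_{t+1}\sim P(\cdot\mid X_t,U_t,\gamma_t).$$
Its payoff is $J(\pi,\gamma)=\mathbb E\sum_t r(X_t,U_t,\gamma_t)$. In the finite game, agents use independent randomness and agent $i$ is driven by
$$\mathbb G_{i,t}=\frac1{d_i}\sum_{j\sim i}\delta_{X_{j,t}}.$$

Each agent has a label $\alpha_i$, which is either its *rank label* $i/n$ or its *latent label* $\vartheta_i$. The core consists of the agents with $\alpha_i\le\alpha^*$, and the periphery of those with $d_i\le k_{\max}$. Given a measurable ensemble $\boldsymbol\pi=(\pi^k_\alpha)$, the profile $\Gamma_\nu(\boldsymbol\pi)$ lets agent $i$ play $\pi_i=\pi^{d_i}_{\alpha_i}$. Here $\pi^k=\pi^\infty$ for $k>k_{\max}$.

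Let $J_i^\nu(\bar\pi)$ be the payoff of $i$, given the graph, if it alone switches to $\bar\pi$. Its *regret* is
$$R_i=\sup_{\bar\pi\in\Pi}J_i^\nu(\bar\pi)-J_i^\nu(\pi_i).$$
An agent who knows only its degree $k$ and latent label $\alpha$ has payoff $\mathbb E_\alpha[J_o^\nu(\bar\pi)]$. We denote the corresponding regret by $\bar R_i$. A profile is an $(\varepsilon,p)$-Markov-Nash equilibrium (MNE) for a group if all but a fraction $p$ of its members have regret at most $\varepsilon$.

### 3.2 The Limiting GXMFG System

**Assumption 2.** $P$, $r$ and $W$ are Lipschitz continuous.

**The high degree core.** The core agent $\alpha\le\alpha^*$ plays $\pi^\infty_\alpha$, has state law $\mu_{\alpha,t}$, and is driven by
$$g_{\alpha,t}=\int\mu_{\beta,t}\,K^*(\alpha,d\beta).$$
This defines $\boldsymbol\mu$ recursively in $t$. The pair $(\boldsymbol\mu,\boldsymbol\pi)$ is a mean field core equilibrium (MFCE) if each $\pi_\alpha^\infty$ maximizes $J(\cdot,g_\alpha)$. For $f:\mathcal X\times\mathbb R_+\to\mathbb R$, the empirical and limiting core operators are
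$$\hat{\boldsymbol\mu}^\nu_t(f)=\frac1{\alpha^*}\sum_i\int_{I_i\cap[0,\alpha^*]}f(X_{i,t},\alpha)\,d\alpha,\qquad \boldsymbol\mu^\infty_t(f)=\frac1{\alpha^*}\int_0^{\alpha^*}\sum_xf(x,\alpha)\mu_{\alpha,t}(x)\,d\alpha.$$

**The low degree periphery.** An agent with label $\alpha$ and degree $k$ has as neighbors $k$ independent limiting core agents, with labels drawn from $K^*(\alpha,\cdot)$. It is driven by their empirical state distribution. Let $J^k_\alpha(\bar\pi)$ be its payoff under $\bar\pi$, and $\mu^k_{\alpha,t}$ its state law under $\pi^k_\alpha$. Conditioning on the agent's state gives the periphery forward equation of FCK, Section 3.2.

Let $\mathrm{Poi}_\alpha$ be the probability of $k$ under the Poisson law with mean $\nu\xi(\alpha)$, and put
$$\lambda=\nu\int\mathrm{Poi}_\alpha\,d\alpha,\qquad \rho(d\alpha)=\frac\nu\lambda\,\mathrm{Poi}_\alpha\,d\alpha.$$
With empty averages set to zero, the periphery operators are
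$$\hat{\boldsymbol\mu}^{\nu,k}_t(f)=\frac1{|V_{\nu,k}|}\sum_{i\in V_{\nu,k}}f(X_{i,t},\alpha_i),\qquad \boldsymbol\mu^k_t(f,\nu)=\int\sum_xf(x,\alpha)\mu^k_{\alpha,t}(x)\,\rho(d\alpha).$$
If $\sigma>0$, the set $\{1<\nu\xi\le2\}$ has measure asymptotic to $(1-2^{-\sigma})\nu^\sigma\ell(\nu)$. Hence
$$\lambda\ge\nu^{1+\sigma-o(1)}.\tag{1}$$
In the boundary case $\sigma=0$, our periphery results assume (1).

### 3.3 GXMFG Approximation for Finite Systems

Let $q(\alpha)$ be the probability that the Markov chain with kernel $K$, started at $\alpha$, lies beyond $\alpha^*$ at one of the steps $1,\dots,T$. The cutoff errors are
$$\varepsilon_\infty(\alpha^*)=\frac1{\alpha^*}\int_0^{\alpha^*}q(\alpha)\,d\alpha,\qquad \varepsilon_k(\alpha^*)=\limsup_{\nu\to\infty}\int q\,d\rho.$$

In all four theorems, Assumptions 1 and 2 hold and $\alpha\mapsto\pi^\infty_\alpha$ is continuous almost everywhere (a.e.). This covers policies that are Lipschitz up to finitely many discontinuities. We take $t\in\mathcal T$ and a measurable $f$ with $|f|\le M_f$. Suprema run over all deviations of one agent from $\Gamma_\nu(\boldsymbol\pi)$. Constants $C$ depend only on $T$, $|\mathcal X|$, $P$, $r$ and $k$.

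**Theorem 1 (Core MF convergence).** *With rank labels, almost surely*
$$\limsup_{\nu\to\infty}\ \sup_{i,\bar\pi}\ \mathbb E\Big[\big|\hat{\boldsymbol\mu}^\nu_t(f)-\boldsymbol\mu^\infty_t(f)\big|\ \Big|\ G_\nu\Big]\le CM_f\,\varepsilon_\infty(\alpha^*).$$

**Theorem 2 (Periphery MF convergence).** *With latent labels, for every $k\ge1$,*
$$\limsup_{\nu\to\infty}\ \mathbb E\,\sup_{i,\bar\pi}\ \mathbb E\Big[\big|\hat{\boldsymbol\mu}^{\nu,k}_t(f)-\boldsymbol\mu^k_t(f,\nu)\big|\ \Big|\ G_\nu\Big]\le CM_f\,\varepsilon_k(\alpha^*).$$

The same errors govern optimality.

**Theorem 3 (Core approximate optimality).** *Use rank labels and let $(\boldsymbol\mu,\boldsymbol\pi)$ be a MFCE. Almost surely, the average of $R_i$ over the core has limit superior at most $C\varepsilon_\infty(\alpha^*)$.*

**Theorem 4 (Periphery approximate optimality).** *Use latent labels, let each $\pi^k_\alpha$ maximize $J^k_\alpha$, and let $\varepsilon>0$. With probability tending to one,*
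$$\bar R_i\le Cq(\alpha_i)+\varepsilon\ \text{ for all }i\in V_{\nu,k},\qquad \frac1{|V_{\nu,k}|}\sum_{i\in V_{\nu,k}}\bar R_i\le C\varepsilon_k(\alpha^*)+\varepsilon.$$
*If $\pi^\infty_\beta$ does not depend on $\beta$, the second bound also holds for $R_i$, under either labeling.*

Markov's inequality turns these bounds into the form used by FCK.

**Corollary 1.** *Suppose that the relevant cutoff errors tend to zero as $\alpha^*\to\infty$. For all $\varepsilon,p>0$ there is an $\alpha'$ such that the following holds for each $\alpha^*>\alpha'$, in the settings of the respective theorems. For large $\nu$, both MF errors are at most $\varepsilon$ and $\Gamma_\nu(\boldsymbol\pi)$ is an $(\varepsilon,p)$-MNE for the core. With probability tending to one, it is an $(\varepsilon,p)$-MNE for the periphery.*

The hypothesis is easy to check, because $q\le T\sup_\alpha K(\alpha,(\alpha^*,\infty))$. For every separable graphex $W(\alpha,\beta)=\xi(\alpha)\xi(\beta)$, all cutoff errors are thus at most $T\int_{\alpha^*}^\infty\xi$, which tends to zero. The hypothesis is also necessary if the conclusions are to hold for all games and equilibria.

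**Proposition 1 (Sharpness).** *For every $T$ there is a game of horizon $T+2$ with the following property. For every $W$ and $\alpha^*$ as above, some optimal ensemble makes the MF error and the average regret have limit superior at least $\varepsilon_\infty(\alpha^*)$ in the core. For degree $k$, the same holds in expectation with $\varepsilon_k(\alpha^*)$.*

**Remark 1.** Our statements depart from those of FCK in the following ways. Each item has a matching example in Section 4.

1. FCK take the cutoff error to vanish under Assumptions 1 and 2 alone.
2. Our threshold for $\nu$ depends on $\alpha^*$, and not only on $\alpha'$.
3. FCK identify rank labels with latent labels. We keep their rank labels in the core, but use latent labels in the periphery.
4. Periphery payoffs are averaged over the unobserved graph, as are the neighborhood probabilities in FCK's proof. The equilibrium property holds with probability tending to one.
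5. We use the exact law of the limiting neighborhood in place of the recursion in FCK, Appendix C. The two agree if $\pi^\infty_\beta$ does not depend on $\beta$.
6. For $\sigma=0$ the periphery results assume (1). Some growth condition is needed, but we do not claim that this one is the weakest.

## 4 Examples

The proofs of the theorems do not use this section. We use the almost sure asymptotics of Caron et al. (2023): $n\sim\nu$ when $\int W=1$, and for $0<\sigma<1$,
$$|V_\nu|\sim\Gamma(1-\sigma)\nu^{1+\sigma}\ell(\nu),\qquad |V_{\nu,k}|\sim\frac{\sigma\Gamma(k-\sigma)}{k!}\nu^{1+\sigma}\ell(\nu).$$
Vertices are numbered by increasing $\vartheta_i$. Assumption 1a) then holds. On bounded squares it is the usual convergence of dense $W$-random graphs, and the tails are small because $W$ and $\widehat W_\nu$ both have mass one.

**1. The cutoff error.** Let $W=4(2+\alpha+\beta)^{-3}$, a rescaled example from Caron et al. (2023). Then $\xi(\alpha)=2(2+\alpha)^{-2}$ and $\int W(\alpha,z)^2dz\le\xi(\alpha)^2$. By Cauchy–Schwarz, Assumption 1 holds with $\sigma=\frac12$ and $a=1$. However,
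$$q(\alpha)\ge K(\alpha,(\alpha^*,\infty))=\Big(\frac{2+\alpha}{2+\alpha+\alpha^*}\Big)^2.$$
Thus $\varepsilon_\infty\ge\frac1{18}$ and $\varepsilon_k=1$ for every cutoff, and all four conclusions fail by Proposition 1. Appendix G shows that core convergence fails even for an ensemble that does not depend on $\alpha^*$.

**2. The order of limits.** For $f=1$ and fixed $\nu$, we have $\hat{\boldsymbol\mu}^\nu_t(f)\le|V_\nu|/(n\alpha^*)\to0$ as $\alpha^*\to\infty$, whereas $\boldsymbol\mu_t^\infty(f)=1$.

**3. Rank labels in the periphery.** Let $W=(1+\alpha)^{-2}(1+\beta)^{-2}$. Eventually all rank labels are below $2\sqrt\nu$. Let $f(x,\alpha)$ be the indicator of $\alpha\in\bigcup_m[2\,m!,3\,m!]$ and take $\nu=(m!)^2$. The empirical operator of FCK is
$$\frac n{|V_{\nu,k}|}\sum_{i\in V_{\nu,k}}\int_{I_i}f\,d\alpha\le\frac{3n\,(m-1)!}{|V_{\nu,k}|}=O(1/m).$$
The limiting operator is at least $\rho([2\sqrt\nu,3\sqrt\nu])$, which has a positive limit. So convergence fails already at $t=0$.

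**4. Knowing one's neighbors.** Keep this $W$. Let $\mathcal X=\mathcal U=\{0,1\}$, $T=2$, $\mu_0$ uniform, $X_{t+1}=U_t$ and $r=(G(u)-\frac34)_+$. Let $\pi^\infty_\alpha$ play $\mathbf 1_{\{\alpha>1\}}$, and let the periphery play $0$. For $\alpha^*\ge2$ we have $g_{\alpha,1}(0)\in(\frac12,\frac34]$, so these policies are optimal in the limit. Yet asymptotically half of the degree one agents have a neighbor who plays $1$. Each of them has $R_i\ge\frac14$.

**5. The neighborhood recursion.** FCK treat the next neighborhood as independent of the agent's state, given the present neighborhood. Take $k=1$ and the three actions "go to 0", "go to 1" and "copy a neighbor". Let the neighbor follow the path $0,1,0,1$ or $0,0,0,0$, depending on its label, and let the agent copy at time 1. Then the neighborhood is always $\delta_0$ at time 2, but is $\delta_{X_2}$ at time 3.

**6. The case $\sigma=0$.** Take a separable graphex whose marginal has plateaus of bounded length at heights $b_m$, where $b_{m+1}=b_m^5$, joined by segments of slope $-1$. Along $\nu=b_m^{-2}$, the segments contribute at most $1$ to $\lambda=\mathbb E|V_{\nu,k}|$ and the plateaus contribute $o(1)$. No law of large numbers can then hold on $V_{\nu,k}$.

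## 5 Conclusion

One vertexwise coupling estimate yields convergence and approximate optimality in both parts of a GXMFG. It also shows when the model is accurate: short random walks started at typical agents must run inside the core. Graphexes without this property would need a limiting model that includes interactions outside the core.

## References

H. Amini, Z. Cao, G. Dayanıklı, M. Laurière, K. Shao and A. Sulem. Extended graphon mean-field games in discrete time. arXiv:2609.04737, 2026.

E. Bayraktar, S. Chakraborty and R. Wu. Graphon mean field systems. *Annals of Applied Probability* 33, 2023.

C. Borgs, J. Chayes, H. Cohn and N. Holden. Sparse exchangeable graphs and their limits via graphon processes. *Journal of Machine Learning Research* 18, 2018.

F. Caron and E. Fox. Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B* 79, 2017.

F. Caron, F. Panero and J. Rousseau. On sparsity, power-law, and clustering properties of graphex processes. *Advances in Applied Probability* 55, 2023.

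K. Cui and H. Koeppl. Learning graphon mean field games and approximate Nash equilibria. *ICLR*, 2022.

C. Fabian, K. Cui and H. Koeppl. Learning mean field games on sparse graphs: A hybrid graphex approach. *ICLR*, 2024. arXiv:2401.12686.

C. Fabian, K. Cui and H. Koeppl. Learning mean field control on sparse graphs. *ICML*, 2025.

M. Huang, R. Malhamé and P. Caines. Large population stochastic dynamic games: closed-loop McKean–Vlasov systems and the Nash certainty equivalence principle. *Communications in Information and Systems* 6, 2006.

D. Keliger and I. Horváth. Accuracy criterion for mean field approximations of Markov processes on hypergraphs. arXiv:2201.02041, 2022.

D. Lacker and A. Soret. A label-state formulation of stochastic graphon games and approximate equilibria on large networks. arXiv:2204.09642, 2022.

J.-M. Lasry and P.-L. Lions. Mean field games. *Japanese Journal of Mathematics* 2, 2007.

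G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

L. Lovász. *Large Networks and Graph Limits*. American Mathematical Society, 2012.

A.-S. Sznitman. Topics in propagation of chaos. *École d'Été de Probabilités de Saint-Flour XIX*, Springer, 1991.

V. Veitch and D. Roy. The class of random graphs arising from exchangeable random measures. arXiv:1512.03099, 2015.

## A Overview

Fix $\alpha^*$, $\boldsymbol\pi$ and $\delta>0$ with $\delta^{-2}>\max\{k,k_{\max}\}$. In every proof we let $\nu\to\infty$ and then $\delta\to0$. In this section the graph and its labels are fixed.

**The coupling.** Give each vertex independent uniform variables $\omega_0,\dots,\omega_{T-1}$, its *noise*. Order $\mathcal X$ and sample by inverting distribution functions. Use $\omega_0$ to draw $X_0$, and $\omega_{t+1}$ to draw $X_{t+1}$ from $\sum_u\pi_t(u\mid X_t)P(\cdot\mid X_t,u,\gamma_t)$. Draws from laws $m,m'$ with the same uniform variable differ with probability at most $|\mathcal X|\,\|m-m'\|$.

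Let $X,X'$ have the same policy and noise and be driven by $\gamma,\gamma'$. Assume that $\gamma_t,\gamma'_t$ depend only on the noise of the vertices up to time $t$. Summing over the first time of disagreement gives the first bound below. The second follows because $r$ is bounded and Lipschitz:
$$\mathbb P(X_t\ne X'_t)\le C\sum_{s<t}\mathbb E\|\gamma_s-\gamma'_s\|,\qquad |J(\pi,\gamma)-J(\pi,\gamma')|\le C\sum_{s<T}\mathbb E\|\gamma_s-\gamma'_s\|.\tag{2}$$

For a core vertex $i$, let $Y_i$ use the noise of $i$, play $\pi^\infty_{\alpha_i}$ and be driven by $g_{\alpha_i}$. The $Y_i$ are independent, and $Y_{i,t}$ has law $\mu_{\alpha_i,t}$. Outside the core we set $\delta_{Y_{i,t}}=0$ and $\mu_{\beta,t}=0$.

**Regular sets.** Let $h_t(\alpha)$ be the probability that the chain with kernel $K$, started at $\alpha$, lies beyond $\alpha^*$ at one of the steps $0,\dots,t$. Then $h_t$ increases with $t$ and equals $1$ outside the core. Moreover $q=Kh_{T-1}$, and $h_{t+1}=Kh_t$ on the core.

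Let $\Phi$ be the finite family of functions $h_t$ and $\beta\mapsto\mu_{\beta,t}(x)$, for $t\in\mathcal T$ and $x\in\mathcal X$. A set $S$ of core vertices is *regular* if every $i\in S$ satisfies:

- **(R1)** $d_i\ge\delta^{-2}$;
- **(R2)** $\big|d_i^{-1}\sum_{j\sim i}\varphi(\alpha_j)-K\varphi(\alpha_i)\big|\le\delta$ for all $\varphi\in\Phi$;
- **(R3)** at most $\delta d_i$ neighbors of $i$ are core vertices outside $S$.

Under $\Gamma_\nu(\boldsymbol\pi)$, every $i\in S$ plays $\pi^\infty_{\alpha_i}$ by (R1).

**Lemma 1.** *Let $S$ be regular. Suppose that each $i\in S$, with at most one exception, plays $\pi^\infty_{\alpha_i}$. All other policies in the game are arbitrary. Then for $i\in S$ and $t\in\mathcal T$,*
$$\mathbb E\|\mathbb G_{i,t}-g_{\alpha_i,t}\|\le C\big(\delta+Kh_t(\alpha_i)\big),\tag{3}$$
*and, unless $i$ is the exception,*
$$\mathbb P(X_{i,t}\ne Y_{i,t})\le C\big(\delta+h_t(\alpha_i)\big).\tag{4}$$

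*Proof.* We use induction on $t$, allowing $C$ to grow at each step. Assume (3) at all times $s<t$. Since $Kh_s=h_{s+1}\le h_t$ on the core, (2) gives (4) at time $t$. Now write
$$\mathbb G_{i,t}-g_{\alpha_i,t}=\frac1{d_i}\sum_{j\sim i}\big(\delta_{X_{j,t}}-\delta_{Y_{j,t}}\big)+\frac1{d_i}\sum_{j\sim i}\big(\delta_{Y_{j,t}}-\mu_{\alpha_j,t}\big)+\Big(\frac1{d_i}\sum_{j\sim i}\mu_{\alpha_j,t}-g_{\alpha_i,t}\Big).$$

**First term.** We have $\mathbb E\|\delta_{X_{j,t}}-\delta_{Y_{j,t}}\|\le C(\delta+h_t(\alpha_j))$ for non-exceptional $j\in S$ by (4). The same bound holds outside the core, where $h_t=1$. At most $\delta d_i+1\le2\delta d_i$ neighbors remain. By (R2), the expected norm is at most $C(\delta+Kh_t(\alpha_i))$.

**Second term.** The summands are independent and centered. By (R1), the expected norm is at most $|\mathcal X|d_i^{-1/2}\le|\mathcal X|\delta$.

**Third term.** By (R2), the average is within $|\mathcal X|\delta$ of $\int\mu_{\beta,t}K(\alpha_i,d\beta)=(1-Kh_0(\alpha_i))\,g_{\alpha_i,t}$. The norm is therefore at most $|\mathcal X|\delta+Kh_t(\alpha_i)$.

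Adding the three bounds gives (3) at time $t$. ∎

## B Proof of Theorem 1

We first note that $\varphi$ and $K\varphi$ are a.e. continuous for all $\varphi\in\Phi$. If a bounded $\varphi$ equals a constant $c$ beyond $\alpha^*$, then
$$K\varphi(\alpha)=c+\frac1{\xi(\alpha)}\int_0^{\alpha^*}W(\alpha,\beta)(\varphi(\beta)-c)\,d\beta.$$
The integral is Lipschitz in $\alpha$ and $\xi$ is monotone. This covers $K\varphi$, and hence $h_t$ and $q$. Likewise $g_{\alpha,t}$ is a ratio of Lipschitz functions, and $\mu_{\alpha,t}$ is a continuous function of $(\pi^\infty_\alpha,g_\alpha)$.

**Lemma 2.** *With rank labels and large $\nu$, there is a regular set $S$ with $|S|=n\alpha^*-o(n)$.*

*Proof.* For $\varphi\in\Phi\cup\{1\}$ put $\varphi_n(\alpha)=\varphi(\lceil n\alpha\rceil/n)$, so that $\varphi_n\to\varphi$ a.e. Viewing graphexes as integral operators, we have
$$\|\widehat W_\nu\varphi_n-W\varphi\|_{L^1}\le2\|\widehat W_\nu-W\|_\square+\int\xi\,|\varphi_n-\varphi|\longrightarrow0.$$
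The cut norm bound is standard (cf. Lovász, 2012, Lemma 8.11): write $\varphi_n=\int_0^1\mathbf 1_{\{\varphi_n>s\}}ds$ and split the outer integral by sign.

On $[0,\alpha^*]$ we have $W1=\xi\ge\xi(\alpha^*)>0$. Hence $\widehat W_\nu\varphi_n/\widehat W_\nu1\to K\varphi$ in measure there, and also $(K\varphi)_n\to K\varphi$. On $I_i$, these two sequences are the two quantities compared in (R2), and $\widehat W_\nu1=d_i/n$.

So all but $o(n)$ integers $i\le n\alpha^*$ are vertices that satisfy (R2) and $d_i\ge n\xi(\alpha^*)/2$. Let $S$ consist of these. The degree bound gives (R1) and (R3) for large $\nu$. ∎

*Proof of Theorem 1.* Let $M_f=1$. Restrict both operators to the intervals $I_i$ of non-deviating $i\in S$, at a cost of $o(1)$. By (4) and $h_t\le q$ on the core, replacing $X_i$ by $Y_i$ costs at most
$$\frac C{n\alpha^*}\sum_{i\le n\alpha^*}\big(\delta+q(i/n)\big)=C\big(\delta+\varepsilon_\infty(\alpha^*)\big)+o(1).\tag{5}$$
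The result is a sum of at most $n\alpha^*$ independent terms, each bounded by $1/(n\alpha^*)$. Replacing it by its mean costs at most $(n\alpha^*)^{-1/2}$. That mean tends to $\boldsymbol\mu_t^\infty(f)$ because $\mu_{\lceil n\alpha\rceil/n,t}\to\mu_{\alpha,t}$ a.e. All these bounds are uniform in the deviation. ∎

## C Neighborhoods in the Periphery

Here labels are latent. We use two standard facts about Poisson processes (Last & Penrose, 2017, Chapters 4 and 5).

- *Marking.* Assigning the points independently to classes produces independent Poisson processes.
- *Mecke's formula.* The expected sum of a nonnegative functional over ordered $m$-tuples of distinct points equals $\nu^m$ times the integral, over $m$ added points, of its expectation.

By marking, a point added at $\alpha$ has degree $k$ with probability $\mathrm{Poi}_\alpha$. Under $\mathbb P_\alpha$, its neighbors have independent labels with law $K(\alpha,\cdot)$. The other points form an independent Poisson process of intensity $\nu(1-W(\alpha,z))\,dz$. Mecke's formula gives
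$$\mathbb E\sum_{i\in V_{\nu,k}}F(G_\nu,i)=\lambda\int\mathbb E_\alpha[F(G_\nu,o)]\,\rho(d\alpha).\tag{6}$$
For every $\kappa>0$, the expected number of $i\in V_{\nu,k}$ with $\nu\xi(\alpha_i)>\nu^\kappa$ is
$$\lambda\,\rho(\nu\xi>\nu^\kappa)\le\nu^2\sup_{y>\nu^\kappa}y^{k-1}e^{-y}\longrightarrow0,\tag{7}$$
where we used $\int\xi=1$.

**Lemma 3.** *The whole core is regular with $\mathbb P_\alpha$-probability $1-o(1)$, uniformly over $\alpha$ with $\xi(\alpha)\le\nu^{-1/2}$.*

*Proof.* For large $\nu$, the point $o$ is outside the core. Consider a core point with label $\beta$, which is either a neighbor of $o$ or a point added by Mecke's formula. Apart from at most $k+1$ vertices, its neighbors form a Poisson process of intensity $\nu W(\beta,z)(1-W(\alpha,z))\,dz$.

This intensity differs from $\nu\xi(\beta)K(\beta,dz)$ by total mass at most $\sqrt\nu$, and $\nu\xi(\beta)\ge\nu\xi(\alpha^*)$. Apply Chernoff's bound to the number of these neighbors and Hoeffding's inequality to their labels. Then (R1) or (R2) fails with probability $O(e^{-c\nu})$, for some $c>0$ and uniformly in $\alpha,\beta$. The expected number of failing core points is thus $(k+\nu\alpha^*)\,O(e^{-c\nu})$. Condition (R3) is empty. ∎

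The *star* of a vertex consists of the vertex and its neighbors.

**Lemma 4.** *Let $F_i\in[0,1]$ be a fixed function of the labels and the noise on the star of $i$, symmetric in the neighbors. Then*
$$\mathbb E\,\Big|\frac1\lambda\sum_{i\in V_{\nu,k}}F_i-\int\mathbb E_\alpha[F_o]\,\rho(d\alpha)\Big|\longrightarrow0.$$
*In particular, $|V_{\nu,k}|/\lambda\to1$ in $L^1$. Moreover, the largest number $M$ of degree $k$ neighbors of any vertex satisfies $\mathbb EM=o(\lambda)$.*

*Proof.* We may assume $a\le1$. Put $\kappa=(2a-1)/4$ and $A=\{\nu^{-\kappa}\le\nu\xi\le\nu^\kappa\}$, omitting the lower bound if $\sigma=1$.

We claim that $\rho(A)\to1$. The upper bound is handled by (7). For $\sigma<s<1$, Assumption 1b) gives $\int\xi^s<\infty$. Since $\mathrm{Poi}_\alpha\le\nu\xi(\alpha)$,
$$\lambda\,\rho(\nu\xi<\nu^{-\kappa})\le\nu^{1+s-\kappa(1-s)}\int\xi^s.$$
By (1), this is $o(\lambda)$ when $s$ is close to $\sigma$. So it suffices to treat $B=\{i\in V_{\nu,k}:\alpha_i\in A\}$.

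Add two points at $\alpha,\alpha'\in A$ and put
$$y=\nu\xi(\alpha),\qquad y'=\nu\xi(\alpha'),\qquad z=\nu\int W(\alpha,\beta)W(\alpha',\beta)\,d\beta.$$
Assumption 1c) gives $z\le C_0\nu^{-4\kappa}(yy')^a\le C_0\nu^{-2\kappa}\min\{1,yy'\}$. Among the original points, the numbers of private and common neighbors are independent Poisson variables with means $y-z$, $y'-z$ and $z$. The probability that both points have $k$ such neighbors and share at least one is therefore at most
$$e^z\,\mathrm{Poi}_\alpha\mathrm{Poi}_{\alpha'}\sum_{j=1}^k\Big(\frac{k^2z}{yy'}\Big)^j=o(1)\,\mathrm{Poi}_\alpha\mathrm{Poi}_{\alpha'}.$$
Let $D$ count the ordered pairs of distinct vertices of $B$ whose stars intersect. At most $k|B|$ of these pairs are adjacent, so Mecke's formula gives $\mathbb ED=o(\lambda^2)$. The claim on $M$ follows from $M\le1+\sqrt D+|V_{\nu,k}\setminus B|$.

On the event that the two stars are disjoint and have $k$ neighbors each, the neighbor labels have density at most
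$$e^z\cdot\frac{e^{-y}}{k!}\prod_{l=1}^k\nu W(\alpha,\beta_l)\cdot\frac{e^{-y'}}{k!}\prod_{l=1}^k\nu W(\alpha',\beta'_l).$$
This is $1+o(1)$ times the product of the densities for single stars. Disjoint stars also use independent noise. For $H=\sum_{i\in B}F_i$ we obtain
$$\mathbb EH^2\le\lambda+\mathbb ED+(1+o(1))(\mathbb EH)^2.$$
As $\mathbb EH\le\lambda$, we have $\operatorname{Var}H=o(\lambda^2)$, and (6) identifies the mean. ∎

**The coupling in the periphery.** Call $i\in V_{\nu,k}$ *attached* if it lies outside the core and all its neighbors lie inside. Put
$$\eta_i=\delta+\sum_{j\sim i}h_{T-1}(\alpha_j)+\mathbf 1\{\text{the core is not regular}\}.$$
If $i$ is not attached, then $\eta_i\ge1$. If $i$ is attached, let $\gamma_{i,t}=\frac1k\sum_{j\sim i}\delta_{Y_{j,t}}$. When no neighbor of $i$ deviates, (4) yields
$$\mathbb E\big[\|\mathbb G_{i,t}-\gamma_{i,t}\|\ \big|\ G_\nu\big]\le C\eta_i.\tag{8}$$

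Under $\mathbb P_\alpha$ with $\alpha>\alpha^*$, the point $o$ is attached with probability at least $1-kq(\alpha)$. Given this event, its neighbors have independent labels with law $K^*(\alpha,\cdot)$. Thus $\gamma_o$ has exactly the law of the limiting neighborhood in Section 3.2.

Lemma 3 gives $\mathbb E_\alpha\eta_o=\delta+kq(\alpha)+o(1)$, uniformly for $\xi(\alpha)\le\nu^{-1/2}$. Applying Lemma 4 to the first two summands of $\eta_i$, and (6), (7) and Lemma 3 to the third, we also get
$$\frac1\lambda\sum_{i\in V_{\nu,k}}\eta_i-\delta-k\int q\,d\rho\longrightarrow0\quad\text{in }L^1.\tag{9}$$

## D Proof of Theorem 2

By linearity, assume $0\le f\le1$. For attached $i$, let $Z_i$ use the noise of $i$, play $\pi^k_{\alpha_i}$ and be driven by $\gamma_i$. Put $F_i=f(Z_{i,t},\alpha_i)$ for attached $i$, and $F_i=0$ otherwise.

At most $1+M$ vertices of $V_{\nu,k}$ deviate or have a deviating neighbor. By (2) and (8), for every deviation,
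$$\mathbb E\Big[\sum_{i\in V_{\nu,k}}\big|f(X_{i,t},\alpha_i)-F_i\big|\ \Big|\ G_\nu\Big]\le1+M+C\sum_{i\in V_{\nu,k}}\eta_i.$$
The right side does not depend on the deviation. By Lemma 4 and (9), its expectation is at most $C\lambda(\delta+\varepsilon_k(\alpha^*))+o(\lambda)$.

Lemma 4 also lets us replace $\lambda^{-1}\sum F_i$ by $\int\mathbb E_\alpha[F_o]\,d\rho$. For $\alpha>\alpha^*$,
$$\mathbb E_\alpha[F_o]=\mathbb P_\alpha(o\text{ is attached})\sum_xf(x,\alpha)\mu^k_{\alpha,t}(x),$$
and $\rho([0,\alpha^*])\to0$ by (7). So this integral is within $k\int q\,d\rho+o(1)$ of $\boldsymbol\mu^k_t(f,\nu)$. Finally, normalizing by $|V_{\nu,k}|$ in place of $\lambda$ costs at most $\big|\,|V_{\nu,k}|/\lambda-1\big|$, which tends to zero in $L^1$. ∎

## E Proof of Theorem 3

Take $S$ from Lemma 2 and let $i\in S$ play any $\bar\pi$. By (2) and (3),
$$|J_i^\nu(\bar\pi)-J(\bar\pi,g_{\alpha_i})|\le C(\delta+q(\alpha_i)).$$
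Since $\pi_i$ maximizes $J(\cdot,g_{\alpha_i})$, it follows that $R_i\le2C(\delta+q(\alpha_i))$. The other $o(n)$ core agents have bounded regret. Averaging as in (5) proves the claim. ∎

## F Proof of Theorem 4

Under $\mathbb P_\alpha$, let $o$ play any $\bar\pi$. If $o$ is attached, then (2) and (8) give, conditionally on the graph,
$$|J_o^\nu(\bar\pi)-J(\bar\pi,\gamma_o)|\le C\eta_o.\tag{10}$$
The mean of $J(\bar\pi,\gamma_o)$ given attachment is $J^k_\alpha(\bar\pi)$, and attachment fails with probability at most $kq(\alpha)$. Hence
$$\big|\mathbb E_\alpha[J_o^\nu(\bar\pi)]-J_\alpha^k(\bar\pi)\big|\le C(\delta+q(\alpha))+o(1),$$
uniformly in $\bar\pi$ and in $\alpha$ with $\xi(\alpha)\le\nu^{-1/2}$. By (7), this covers all of $V_{\nu,k}$ with probability tending to one. Optimality of $\pi^k_\alpha$ gives the first bound of the theorem. Lemma 4 with $F_i=q(\alpha_i)$ gives the second.

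Now suppose that $\pi^\infty_\beta$ does not depend on $\beta$. Then all $Y_j$ have the same law. So $J^k_\alpha=J^k$ does not depend on $\alpha$, and $J(\cdot,\gamma_i)=J^k$ for every attached $i$ in every graph. Under either labeling, agents of high degree play $\pi^\infty$ and each $i\in V_{\nu,k}$ plays a maximizer of $J^k$. Thus (10), with $i$ in place of $o$, gives $R_i\le C\eta_i$, and (9) completes the proof. ∎

## G Proof of Proposition 1

Let $\mathcal X=\mathcal U=\{0,1\}$, $\mu_0=\delta_0$, and
$$P(1\mid x,u,G)=u+(1-u)G(1),\qquad r(x,u,G)=u\,G(1).$$
Every agent plays $1$ exactly when its label exceeds $\alpha^*$ and $t<T$. In the limiting system all neighborhoods equal $\delta_0$. Hence every policy is optimal, and all states at time $T+1$ are $0$.

In the finite game, agents outside the core are in state $1$ at times $1,\dots,T$. For a core agent, $\mathbb P(X_{i,t+1}=1)$ is the average of $\mathbb P(X_{j,t}=1)$ over its neighbors. On a regular set, (R2) and (R3) therefore give, by induction,
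$$\mathbb P(X_{i,t+1}=1)=h_t(\alpha_i)+O(\delta),\qquad t<T.$$
So $\mathbb E[\mathbb G_{i,T}(1)]=q(\alpha_i)+O(\delta)$ on the set $S$ of Lemma 2. In the setting of Lemma 3, likewise $\mathbb E_\alpha[\mathbb G_{o,T}(1)]=q(\alpha)+O(\delta)+o(1)$.

This quantity is the probability that the agent is in state $1$ at time $T+1$. It is also the gain from switching to action $1$ at time $T$. Take $f(x,\alpha)=x$ and average, using (5) in the core and (6), (7) and Lemma 4 in the periphery. ∎

**A fixed ensemble for Example 1.** Use the same transition kernel. Let $\psi:\mathbb R_+\to[0,1]$ be Lipschitz, equal to $1$ on each $[m!+1,2\,m!]$, and zero outside $\bigcup_m[m!,2\,m!+1]$. Agents play $1$ with probability $\psi(\alpha_i)$ at time $0$, and play $0$ afterwards. Take $f(x,\alpha)=x$, $t=2$ and $\alpha^*=m!$.

The probability of state $1$ is the neighbor average of $\psi$. By the proof of Lemma 2, the mean of the empirical core operator tends to $\frac1{\alpha^*}\int_0^{\alpha^*}K\psi$. For the graphex of Example 1, this stays bounded away from zero as $m\to\infty$. In contrast, $\mu_{\alpha,2}(1)=K^*\psi(\alpha)\le\min\{1,\frac3m(1+\alpha^*/\alpha)^3\}$, so the limiting core operator tends to zero.
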